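# On the Exact Range of Optimal Bit Complexity for Circulant Binary Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Circulant binary embedding (CBE) encodes a unit vector in $\mathbb R^d$ by flipping its signs at random, convolving it with a Gaussian vector, and keeping the signs of $k$ randomly chosen entries. Kim, Kim, and Choi (2018) obtained $\epsilon$-distortion of the angles among $n$ points with the optimal $k=\mathcal O(\epsilon^{-2}\log n)$ bits. Their theorem needs data with small infinity norm, and its hypotheses force $\log n=\mathcal O(d^{1/3})$. We remove the assumption on the data and determine the full range of $n$. For every fixed $\epsilon<1/2$, CBE attains the optimal bit complexity on all datasets up to

$$\log n=\Theta_\epsilon\!\left(\frac{d}{\log d\,\log\log d}\right).$$

Beyond this order it fails for every code length, because orthogonal points can receive almost identical codes. The upper bound is non-asymptotic in all parameters, and it also gives relative error for small angles at the rate of unstructured projection.

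Table 1: Guarantees for binary embedding of $n$ points. The last column is the largest order of $\log n$ covered when $\epsilon$ is fixed.

| Methods | Bit Complexity | Conditions | Range of $\log n$ |
|---|---|---|---|
| Unstructured projection | $\epsilon^{-2}\log n$ | none | unrestricted |
| (Yu et al. 2015) | $\epsilon^{-2}\log^2 n$ | small infinity norm | $d^{1/6}$ |
| (Oymak 2016) | $\epsilon^{-3}\log n$ | small infinity norm | $d^{1/2}/\log d$ |
| (Kim, Kim, and Choi 2018) | $\epsilon^{-2}\log n$ | small infinity norm | $d^{1/3}$ |
| This paper | $\epsilon^{-2}\log n$ | none | $d/(\log d\log\log d)$, **sharp** |

## Introduction

Binary embedding (BE) replaces vectors by bit strings whose Hamming distances estimate the angles between the vectors. Taking signs of an unstructured Gaussian projection (Charikar 2002) achieves error $\epsilon$ on $n$ points with $\mathcal O(\epsilon^{-2}\log n)$ bits, which is optimal for oblivious methods (Yi, Caramanis, and Price 2015). A dense projection is expensive when codes are long. CBE (Yu et al. 2014) uses a circulant matrix instead, and needs only $\mathcal O(d\log d)$ time and $\mathcal O(d)$ space.

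The bits of CBE are dependent, and the concentration bounds in Table 1 control this dependence only for short codes and well-spread data. Oymak (2016) asked whether spreadness is necessary, and whether circulant embedding extends to the linear regime $\log n\asymp k\asymp d$. We answer both questions for standard CBE.

- CBE has the optimal bit complexity for arbitrary data up to $\log n\asymp_\epsilon d/(\log d\log\log d)$, with no preprocessing, second layer, or dithering.
- This order is best possible for all large $d$. In particular, the linear regime is unattainable.
- The error decreases with the angle being estimated, as it does for unstructured projection.

## Background

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $X\lesssim Y$ means $X\le CY$. We assume $n,d\ge2$ and write $\eta\in(0,1/2]$ for the failure probability.

### Binary Embedding: Unstructured Projection

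Let $\vartheta_{x,y}\in[0,1]$ be the angle between $x,y\in\mathcal S^{d-1}$ divided by $\pi$. Let $d_H(x,y)$ be the fraction of positions in which their codes differ.

**Definition 1.** *A map is an $\epsilon$-distortion binary embedding of $\mathcal D\subset\mathcal S^{d-1}$ if $|d_H(x,y)-\vartheta_{x,y}|\le\epsilon$ for all $x,y\in\mathcal D$.*

The following standard result is our benchmark.

**Theorem 1.** *Let $|\mathcal D|=n$ and $u=\log(2n^2/\eta)$. For the signs of $k$ independent Gaussian projections, with probability at least $1-\eta/2$, all pairs satisfy*

$$|d_H-\vartheta|\le\sqrt{u/(2k)},\qquad |\sqrt{d_H}-\sqrt\vartheta|\le\sqrt{u/k}.\tag{1}$$

*Proof.* Each bit differs with probability $\vartheta$. By the Chernoff bound, the binary relative entropy $\mathrm{kl}(d_H\|\vartheta)$ exceeds $u/k$ with probability at most $2e^{-u}$. It dominates both $2(d_H-\vartheta)^2$ and $(\sqrt{d_H}-\sqrt\vartheta)^2$. Take a union bound over pairs. □

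### Circulant Binary Embedding: Structured Projection

Index coordinates by $\mathbb Z_d$ and write $*$ for cyclic convolution. Let $g\sim\mathcal N(0,I_d)$, let $D$ be diagonal with independent Rademacher entries, and let $J$ be a uniformly random $k$-subset of $\mathbb Z_d$, all independent. CBE is the map

$$h^C(x)=\big(\operatorname{sgn}(g*Dx)_i\big)_{i\in J}.\tag{2}$$

From now on, $d_H$ refers to this map.

## Motivation

Earlier work has two kinds of limitation.

- **Short codes.** Yu et al. (2015), Oymak (2016), and Kim, Kim, and Choi (2018) orthogonalize $k$ shifts of each data vector, which confines $k$ to at most about $\sqrt d$. The variance bound of Dirksen and Stollenwerk (2016) holds for arbitrary data and is optimal for $k\le\sqrt d$, but it gives no exponential tail.
- **Modified embeddings.** Dirksen, Mendelson, and Stollenwerk (2022) reach $\log n\le\epsilon^2d/\mathrm{polylog}\,d$ for Euclidean distances, using two circulant layers and random thresholds. Their optimal-dimension $\ell_2$-to-$\ell_1$ theorem has the range $\epsilon^2d/\log^6d$. The recent one-bit estimators of Korakitis and Nakos (2026) and Smola (2026) use other transforms. These results do not cover Eq. 2.

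Our proof reveals the Fourier coefficients of $g$ gradually, so that the unrevealed part smooths the sign function. The order of revelation depends on the pair of points. It has a short description, and we take union bounds over descriptions rather than pairs.

Several ingredients have precedents. Describing a large spectrum by convex descent goes back to Chang's lemma (Chang 2002) and its proof by Lee (2015). Burstein, Iosevich, and Krause (2026) use a single potential to pay for all accuracies together, as we do. Amplitude levels appear in (Bourgain 2014; Haviv and Regev 2016). Separating large and small coordinates under random signs follows Krahmer and Ward (2011), and Lemma 3 is in the spirit of the sequential coupling of Marton (1986).

## Main Results for Optimal Bit Complexity

Define

$$\ell=\log\frac d\eta,\quad p=\ell+\log n,\quad q=\log\Big(e^2+\frac dp\Big),\quad \delta=\frac{p\,\ell\,q}{d},\quad L=\log\Big(e+\frac1\delta\Big).$$

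**Condition 1.** *For $\epsilon\in(0,1)$ and a sufficiently small absolute constant $c_1$:*

- $2\epsilon^{-2}\log(2n^2/\eta)\le k\le d$.
- $\delta\le c_1\epsilon^2/\log^4(2/\epsilon)$.

**Theorem 2.** *Let $\mathcal D\subset\mathcal S^{d-1}$ be any set of $n$ points, let $1\le k\le d$, and put $u=\log(2n^2/\eta)$. With probability at least $1-\eta$, all $x,y\in\mathcal D$ satisfy*

$$|d_H(x,y)-\vartheta_{x,y}|\le\sqrt{u/(2k)}+CL^2\sqrt\delta,\tag{3}$$

$$\big|\sqrt{d_H(x,y)}-\sqrt{\vartheta_{x,y}}\big|\le\sqrt{u/k}+CL^{5/2}\sqrt\delta.\tag{4}$$

*In particular, under Condition 1, CBE is an $\epsilon$-distortion binary embedding with probability at least $1-\eta$.*

The next theorem shows that the restriction on $n$ is inherent in CBE.

**Theorem 3.**

*(a) Let $K\ge1$, let $d\ge d_0(K)$, and suppose $\log n\ge Kd/(\log d\log\log d)$. There is a set of at most $n$ unit vectors such that, for every $k$, with probability at least $1-CK^{-1/6}$, some orthogonal pair in it has $d_H\le K^{-1/6}$.*

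*(b) Let $d$ be a power of two and $n,d\ge C$. There is a set of at most $n$ unit vectors on which, for every $k$, with probability at least $0.9$, the distortion is at least $c\min\{1,\sqrt{\log n\log\log n/d}\}$.*

Both theorems are proved in later sections. Together they locate the threshold.

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$. There are $c_\epsilon,C_\epsilon>0$ such that the following holds for all large $d$.*

- *If $\log n\le c_\epsilon d/(\log d\log\log d)$, then CBE with $k=\lceil2\epsilon^{-2}\log(20n^2)\rceil$ has $\epsilon$-distortion on any given $n$ points, with probability at least $0.9$.*
- *If $\log n\ge C_\epsilon d/(\log d\log\log d)$, then on some set of at most $n$ points it fails with probability at least $0.9$, for every $k$.*

*Proof.* Take $\eta=0.1$. Since $pq$ increases with $p$, the first hypothesis gives $\delta\le2c_\epsilon$ and $k\le d$ for large $d$. So Condition 1 holds if $c_\epsilon$ is small. For the second claim, take $K$ large in Theorem 3(a). □

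### Discussion on Condition 1

Let $\rho=\max_{x\in\mathcal D}\|x\|_\infty\ge d^{-1/2}$. Kim, Kim, and Choi (2018) assume $k\gtrsim\epsilon^{-2}\log n$, $\rho k\lesssim\epsilon$, and $k^3\rho^2\epsilon^2\lesssim1$. These imply $\epsilon^2k\lesssim\epsilon^{4/3}d^{1/3}$ and $\epsilon\gtrsim d^{-1/6}$. With $\eta=e^{-\epsilon^2k/4}$ we then have $\delta\lesssim\epsilon^2d^{-1/3}\log d$, so Condition 1 holds for large $d$. Theorem 2 therefore contains their guarantee for Eq. 2, including its exponentially small failure probability.

The first terms in Eqs. 3 and 4 equal those of Eq. 1, including the constants. When $k\lesssim u/(\delta L^5)$, Eq. 4 gives

$$|d_H-\vartheta|\lesssim\sqrt{\vartheta u/k}+u/k .$$

All angles with $\vartheta\ge Cu/(\epsilon^2k)$ are then preserved up to a factor $1\pm\epsilon$. An additive bound gives this only for $\vartheta\gtrsim\epsilon^{-1}\sqrt{u/k}$.

Theorem 3(b) addresses small $\epsilon$. For $\eta=1/d$ and $d\le n\le e^d$, it shows that the second term of Eq. 3 is optimal up to a power of $q$.

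## Proof of Main Theorem 2

Eqs. 3 and 4 are trivial unless $\delta$ is smaller than an absolute constant, so we assume that it is. Then $d$ is large and $1/d\le p/d\le\delta/\ell$. An event is *typical* if it fails with probability at most $e^{-10\ell}$. We will intersect $\mathcal O(d^3)$ typical events, which costs at most $\eta/2$.

### Gradual Revelation

Hats denote the unitary Fourier transform, applied to each column. For $Y\in\mathbb R^{d\times2}$, $\hat Y(\omega)$ is a row vector with Euclidean norm $|\hat Y(\omega)|$. The *band* of a symmetric set $\Omega\subset\mathbb Z_d$ is the space of real vectors with spectrum in $\Omega$, and $P_\Omega$ is the projection onto it.

Write $\operatorname{av}$ for the average over the $d$ rows of a matrix, and put $\|A\|^2=\operatorname{av}|A_i|^2$. Then

$$\|h*Y\|^2=\sum_\omega|\hat h(\omega)|^2|\hat Y(\omega)|^2.\tag{5}$$

For each pair $x,y\in\mathcal D$ at angle $\theta$, fix $U_0\in\mathbb R^{d\times 2}$ with orthonormal columns such that $x=U_0(1,0)^\top$ and $y=U_0(\cos\theta,\sin\theta)^\top$. Put $U=DU_0$.

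Let $\lambda_j=2^{-j}$. By Hoeffding's inequality, there is a deterministic $j_0$ with $\lambda_{j_0}\asymp\sqrt{p/d}$ and $\lambda_{j_0}\ge d^{-1/2}$ such that typically $|\hat U(\omega)|\le\lambda_{j_0}$ for all pairs and frequencies. We work on this event. Let $j_*$ be the least integer with $d\lambda_{j_*}^2\le1/4$.

Realize $g=B(1)$ for a standard Brownian motion $B$ in $\mathbb R^d$. Its Fourier coordinates are independent across the sets $\{\omega,-\omega\}$. Put $\sigma=\delta^2$.

**Definition 2.** *A profile is a symmetric function $t:\mathbb Z_d\to(0,1]$. Its revealed vector $g^t$ and its remaining covariance are given by*

$$\widehat{g^t}(\omega)=\widehat{B(1-t(\omega))}(\omega),\qquad \Gamma(t)=\sigma^2I+\sum_\omega t(\omega)\hat U(\omega)^*\hat U(\omega).$$

We first construct ideal profiles by a matrix form of reverse water-filling. Start with $\tau_0\equiv1$, and write $\Gamma_m=\Gamma(\tau_m)$. For $m\ge1$ define

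$$\mu_m(\omega)=|\hat U(\omega)\Gamma_{m-1}^{-1/2}|,\qquad \tau_m=\min\{1,\lambda_{j_m}^2/\mu_m^2\},$$

where $j_m$ is chosen as follows.

- If $\Gamma_{m-1}\preceq4\sigma^2I$, put $j_m=j_*$ and $M=m-1$, and stop.
- Otherwise, $j_m$ is the least integer $\ge j_{m-1}$ for which $\Gamma_m\succeq\Gamma_{m-1}/2$ fails.

With $\mu_0=\mu_1$, the formula for $\tau_m$ also holds at $m=0$.

**Lemma 1.** *The construction is well defined, $j_m\le j_*$, and $M\lesssim L$. For $1\le m\le M$ we have $\Gamma_{m-1}/8\preceq\Gamma_m\preceq\Gamma_{m-1}$. For $1\le m\le M+1$,*

$$\mu_{m-1}\le\mu_m\le\sqrt8\,\mu_{m-1},\qquad\tau_m\le\tau_{m-1},\qquad\sum_\omega\tau_{m-1}\mu_m^2\le2.\tag{6}$$

*Proof.* The choice $j_m=j_*$ gives $\sum\tau_m\mu_m^2\le1/4$, hence $\Gamma_m\preceq\sigma^2I+\Gamma_{m-1}/4$. If $\Gamma_{m-1}$ has an eigenvalue above $4\sigma^2$, this violates $\Gamma_m\succeq\Gamma_{m-1}/2$. So $j_m\le j_*$ exists.

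We now use induction. The covariance bounds of the previous round give the bounds on $\mu_m$, and hence $\tau_m\le\tau_{m-1}$. If $j_m=j_{m-1}$, then $\tau_m\ge\tau_{m-1}/8$. Otherwise $\tau_m$ is at least a quarter of the profile for $j_m-1$, whose covariance dominates $\Gamma_{m-1}/2$. In both cases $\Gamma_m\succeq\Gamma_{m-1}/8$.

The sum in Eq. 6 equals $\operatorname{tr}(I-\sigma^2\Gamma_{m-1}^{-1})\le2$. Finally, $\sigma^4\le\det\Gamma_m\le\frac12\det\Gamma_{m-1}$ for $m\le M$, so $M\lesssim L$. □

### Short Descriptions

The ideal profiles depend on all of $U$. We replace them by comparable profiles that can be read from a short word.

Let $s=\lceil C_0p\rceil$ with $C_0$ large, and let $H_s$ keep the $s$ entries of a vector that are largest in absolute value. Let $R=\lceil\log_2\delta^{-1/2}\rceil$, and put

$$\|w\|_{L^q}=\Big(\frac1d\sum_i|w_i|^q\Big)^{1/q},\qquad \Pi(w)=\frac d{4q}\|w\|_{L^q}^2 .$$

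We use the real orthonormal Hartley basis, with entries $d^{-1/2}(\cos+\sin)(2\pi\omega i/d)$. A bound on all Hartley coefficients of a vector gives the same bound on its Fourier coefficients. The function $\frac12\|\cdot\|_{L^q}^2$ is $(q-1)$-smooth (Ball, Carlen, and Lieb 1994), so each basis vector $e$ satisfies

$$\Pi(w+\gamma e)\le\Pi(w)+\gamma\langle\nabla\Pi(w),e\rangle+\gamma^2/2.\tag{7}$$

**Definition 3.** Start with the empty word, $E_0=\emptyset$, and $t_0\equiv1$. For $m=1,\dots,M+1$, write $a=j_{m-1}$ and $b=j_m$, and perform the following round. All ties are broken by fixed rules.

1. *Header.* Round the entries of $\Gamma_{m-1}^{-1/2}$ to multiples of $d^{-20}$, obtaining a symmetric matrix $W$. Round $W\Gamma(t_{m-1})W$ in the same way, obtaining $\Sigma$. Append the symbol $(b,W,\Sigma)$, and set $Y=UW$.

2. *Initial estimate.* Set $V=0$ if $m=1$. Otherwise set $V=P_{E_{m-1}}Y'_a(W')^{-1}W$, where primes refer to the previous round. To each column $y$ of $Y$ attach the corresponding column $v$ of $V$ and a vector $w$, initially zero. The current estimate of $y$ is $H_sv+\nabla\Pi(w)$.

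3. *Stages $j=a,\dots,b+R$.* While some column and some signed Hartley vector $e$ satisfy
$$\langle y-H_sv-\nabla\Pi(w),e\rangle>\lambda_j/4,$$
add $\lambda_je/4$ to $w$, and append a symbol recording the column, $e$, and $j$. At the end of stage $j$, let $Y_j$ be the estimate of $Y$ and let $T_j$ be the length of the word.

4. *Profile.* Put $\Omega_a=E_{m-1}\cup\{|\hat Y_a|>2\lambda_a\}$. For $a<j\le b$, let $\Omega_j$ consist of the frequencies not yet assigned that satisfy $|\hat Y_j|>2\lambda_j$. Put $E_m=\bigcup_{j=a}^b\Omega_j$ and
$$t_m=\min\{t_{m-1},\lambda_b^2/|\hat Y_j|^2\}\ \text{ on }\Omega_j,\qquad t_m=1\ \text{ off }E_m.$$

The next round continues from the word at the end of stage $b$. The symbols of later stages are discarded.

There is one exception. If the word reaches length $\lceil p/\ell\rceil$, we replace it by the *name* of the pair, which is assigned that length. From then on nothing is appended to it, and the estimates are exact: $Y_j=Y$.

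Since $\sigma\ge d^{-2}$, the alphabet has at most $d^C$ symbols. There are at most $n^2\le e^{2p}$ names. Hence

$$\text{there are at most }e^{CT\ell}\text{ words of length }T.\tag{8}$$

Given $m$ and $j$, the word at the end of stage $j$ determines the header, $t_{m-1}$, and the words of earlier stages. It also determines $Y_i$ for $i\le j$, and $\Omega_i$ and $t_m|_{\Omega_i}$ for $i\le\min\{j,b\}$. Decoding a name uses $D$, while decoding any other word does not. Nothing in the construction depends on $B$.

Apply Lemma 6 in the Appendix to every pair and every string of at most $\lceil p/\ell\rceil$ symbols. There are at most $e^{Cp}$ cases. For large $C_0$ it is therefore typical that, at every step of every construction,

$$|\langle y-H_sv,w\rangle|\lesssim\sqrt p\,\|y-v\|_2\,\|w\|_{L^q}.\tag{9}$$

We fix such a $D$ from now on. Sums over $j$ run from $a$ to $b$.

**Lemma 2.** *In every round the following hold.*

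- *(a) $|\hat Y_j-\hat Y|\le\lambda_j/2$ for $a\le j\le b+R$.*
- *(b) $\mu_m\ge\lambda_j$ on $\Omega_j$, $\mu_m\le3\lambda_b$ off $E_m$, and $\tau_m/9\le t_m\le9\tau_m$.*
- *(c) $\sum_j|\Omega_j|\lambda_j^2\le2$, and $\sqrt{t_{m-1}}\,|\hat Y|\lesssim\lambda_j$ on $\Omega_j$.*
- *(d) $\ell\sum_j\lambda_j^2T_{j+r}\lesssim\delta(L+4^r)$ for $0\le r\le R$.*

*Proof.* We use induction on $m$. The stopping rule gives $|\hat Y_j-\hat Y|\le\sqrt2\lambda_j/4$, which proves (a). Rounding contributes $\mathcal O(d^{-20})$ and $\lambda_j\gtrsim1/d$, so we also have $\big||\hat Y_j|-\mu_m\big|\le\lambda_j/2$.

On $E_{m-1}$ we have $\mu_m\ge\mu_{m-1}\ge\lambda_a$. The other bounds on $\mu_m$ in (b) follow from the thresholds in step 4. Thus $|\hat Y_j|/\mu_m\in[1/2,3/2]$ on $\Omega_j$, and there

$$\min\{\tau_{m-1}/9,\,4\tau_m/9\}\le t_m\le4\tau_m.$$

Off $E_m$ we have $t_m=1$ and $\tau_m\ge1/9$. This proves (b).

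On $\Omega_j$ we have $\tau_{m-1}\mu_m^2\ge\min\{\mu_m^2,\lambda_a^2\}\ge\lambda_j^2$, so Eq. 6 gives the first part of (c). For the second part, $t_{m-1}\mu_m^2\le72\tau_{m-1}\mu_{m-1}^2\le72\lambda_a^2$ handles $j=a$. For $j>a$ the frequency was not selected at stage $j-1$, so $\mu_m\le3\lambda_{j-1}$.

For (d), we first check that $\|Y-V\|_F\lesssim1$. This is clear for $m=1$. For $m>1$, Lemma 1 gives $\|(W')^{-1}W\|_{\rm op}\le3$. By (a) and (c) for the previous round, the frequencies in $E_{m-1}$ contribute at most $C|E_{m-1}|\lambda_a^2\lesssim1$ to $\|Y-V\|_F^2$. Elsewhere $\tau_{m-1}\ge1/9$, so Eq. 6 bounds the remaining contribution.

Consider the potential $\langle y-H_sv,w\rangle-\Pi(w)$, which starts at zero. By Eq. 7, a step at stage $j$ raises it by at least $\lambda_j^2/32$. By Eq. 9 it never exceeds

$$\sup_{z\ge0}\Big(C\sqrt p\,z-\frac{dz^2}{4q}\Big)\lesssim\frac{pq}d=\frac\delta\ell .$$

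So if $N_i$ steps are made at stage $i$, then $\sum_iN_i\lambda_i^2\lesssim\delta/\ell$. Summing a geometric series, these steps contribute $\mathcal O(4^r\delta)$ to (d).

Each earlier round left at most $1+C\delta/(\ell\lambda_a^2)$ symbols. Since $M\lesssim L$ and $\lambda_a^2\lesssim\delta/\ell$, these symbols and the current header contribute $\mathcal O(L\delta)$. □

We record one consequence. Suppose that each $P_{\Omega_j}\gamma$ is a centered Gaussian vector with covariance at most the identity, and that the word at the end of stage $j$ specifies it as a random variable. Gaussian concentration, Eq. 8, and a union bound show that typically, for all pairs,

$$\sum_j\lambda_j^2\|P_{\Omega_j}\gamma\|_2^2\lesssim\sum_j\lambda_j^2(|\Omega_j|+\ell T_j)\lesssim1.\tag{10}$$

### Correcting the Gaussian Vector

Adding up the deviations of the bands separately would lose a factor $\sqrt{\log d}$. Instead, we move the Gaussian vector slightly within each band. These moves are orthogonal, so their squared lengths add.

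A *test* consists of a function $\varphi:\mathbb R^2\to[0,\infty)$, a random matrix $A^\circ\in\mathbb R^{d\times2}$, a filter $K\in\mathbb R^{d\times2}$, and a matrix $S^\circ\succeq K^\top K$. We write

$$\psi(z,S)=\mathbb E\,\varphi(z+Z)^2,\qquad Z\sim\mathcal N(0,S).$$

**Lemma 3.** *Fix a round $m$ and an integer $r\le R$ with $2^r\ge L$. Suppose each pair with $m\le M$ is given at most two tests and a vector $\zeta=\sum_j\zeta_j$, where $\zeta_j$ is standard Gaussian in the band of $\Omega_j$. Assume:*

1. *The $\zeta_j$ are independent of each other and of the matrices $A^\circ$.*
2. *The word at the end of stage $j+r$ specifies $\varphi$, $S^\circ$, and $\hat K|_{\Omega_j}$. It also specifies $A^\circ$ and $\zeta_j$ as random variables.*
3. *$\hat K=0$ off $E_m$, and $|\hat K|\lesssim\lambda_j$ on $\Omega_j$.*
4. *$\sqrt{\psi(\cdot,S)}$ is $C$-Lipschitz whenever $S^\circ-K^\top K\preceq S\preceq S^\circ$.*

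*Then typically each such pair has a vector $\xi$ with $\sum_j\lambda_j^2\|P_{\Omega_j}\xi\|_2^2\lesssim4^r\delta$ for which both tests satisfy*

$$\Big|\sqrt{\operatorname{av}\psi\big(A^\circ+(\zeta+\xi)*K,\;S^\circ-K^\top K\big)}-\sqrt{\operatorname{av}\psi(A^\circ,S^\circ)}\Big|\lesssim\sqrt\delta .$$

*Proof.* For $z_i$ in the band of $\Omega_i$, define $\Phi_j\ge0$ by

$$\Phi_j(z_a,\dots,z_j)^2=\operatorname{av}\psi\Big(A^\circ+\sum_{i\le j}z_i*K,\ S^\circ-\sum_{i\le j}\sum_{\omega\in\Omega_i}\hat K(\omega)^*\hat K(\omega)\Big).$$

If $z_j$ is standard Gaussian in its band, each row of $z_j*K$ has covariance $\sum_{\Omega_j}\hat K^*\hat K$. Hence $\mathbb E_{z_j}\Phi_j^2=\Phi_{j-1}^2$. By Eq. 5, $\Phi_j$ is $C\lambda_j$-Lipschitz in $z_j$. The Gaussian Poincaré inequality gives

$$\mathbb E_{z_j}(\Phi_j-\Phi_{j-1})^2\le2\operatorname{Var}_{z_j}\Phi_j\lesssim\lambda_j^2.$$

Therefore, for any $z_a,\dots,z_{j-1}$, the closed set of $z_j$ on which both tests satisfy $|\Phi_j-\Phi_{j-1}|\le C\lambda_j$ has Gaussian measure at least $1/2$.

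Choose $z_a,z_{a+1},\dots$ in order, taking $z_j$ to be the point of this set nearest to $\zeta_j$, with ties broken lexicographically. The set is independent of $\zeta_j$. Gaussian isoperimetry (Ledoux 2001) gives $\mathbb P[\|z_j-\zeta_j\|_2>v]\le e^{-v^2/2}$.

By assumption 2, pairs with the same word at the end of stage $j+r$ share the random variable $z_j-\zeta_j$. A union bound over $j$ and over words, using Eq. 8, shows that typically $\|z_j-\zeta_j\|_2^2\lesssim\ell T_{j+r}$ throughout.

Put $\xi=\sum_j(z_j-\zeta_j)$. Lemma 2(d) bounds its weighted norm, and $|\Phi_b-\Phi_{a-1}|\lesssim\sum_j\lambda_j\lesssim\sqrt\delta$. □

In our applications, $\hat\zeta(\omega)$ is a Brownian increment divided by its standard deviation. If the time interval has length zero, we use the coefficient of a fixed independent copy of $g$ instead. The filter vanishes at such frequencies.

Define $Y^r$ by $\hat Y^r=\hat Y_{j+r}$ on $\Omega_j$ and $\hat Y^r=0$ off $E_m$.

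**Lemma 4.** *Let $m,r$ be as in Lemma 3, and let $t\in\{t_{m-1},t_m\}$. Typically, each pair has a matrix $\beta\in\mathbb R^{d\times2}$ with*

$$\|\beta\|\lesssim2^{-r},\qquad\max_i|\beta_i|\lesssim2^{-r}\sqrt L,\qquad\|g^t*(Y^r-Y^{r-1})-\beta\|\lesssim\sqrt\delta .$$

*Proof.* Apply Lemma 3 with $A^\circ=0$, $S^\circ=8I$, and

$$\hat\zeta=\widehat{g^t}/\sqrt{1-t},\qquad\hat K=2^r\sqrt{1-t}\,(\hat Y^r-\hat Y^{r-1}).$$

By Lemma 2, $|\hat K|\le2\lambda_j$ on $\Omega_j$ and $K^\top K\preceq8I$.

Use the two functions $\varphi(z)=|z|$ and $\varphi(z)=(|z|-C\sqrt L)_+$. For both, $\sqrt\psi$ is 1-Lipschitz in $z$, and $\psi\ge\varphi^2$ by Jensen's inequality. Their values $\psi(0,8I)$ are $16$ and at most $\delta$, respectively.

Thus $\tilde A=(\zeta+\xi)*K$ has $\|\tilde A\|\lesssim1$, and truncating its rows to length $C\sqrt L$ moves it by $\mathcal O(\sqrt\delta)$. Let $\beta$ be $2^{-r}$ times the truncated matrix. The last claim follows from $\|\xi*K\|\lesssim2^r\sqrt\delta$. □

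### The Error of One Round

For a fixed measurable $f:\mathbb R^2\to[0,1]$, put

$$G_m=\operatorname{av}\mathbb E_Z f(g^{t_m}*U+Z)^2,\qquad Z\sim\mathcal N(0,\Gamma(t_m)).$$

We track both kinds of error with the following metric on $[0,1]$:

$$\Delta(X,X')=\max\big\{|X-X'|,\ |\sqrt X-\sqrt{X'}|/\sqrt L\big\}.$$

Note that $\Delta(X,X')\le2|\sqrt X-\sqrt{X'}|$.

**Lemma 5.** *Fix $f$ and $m\ge1$. On the intersection of $\mathcal O(L)$ typical events, $\Delta(G_m,G_{m-1})\lesssim L\sqrt\delta$ for all pairs with $m\le M$.*

*Proof.* Define $\psi$ from $\varphi(z)=f(zW^{-1})$. Then $G_i=\operatorname{av}\psi(g^{t_i}*Y,W\Gamma(t_i)W)$ for $i=m-1,m$. By Lemmas 1 and 2(b), both covariance matrices have eigenvalues in $[1/73,10]$.

Let $r_0=\lceil\log_2(C_1L)\rceil$ with $C_1$ large. For $r_0\le r\le R$, set

$$\hat K^r=\sqrt{t_{m-1}-t_m}\;\hat Y^r,\qquad S_r=\Sigma-(K^r)^\top K^r,\qquad A_r=g^{t_m}*Y^r,$$

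$$X_r^-=\operatorname{av}\psi(g^{t_{m-1}}*Y^r,\Sigma),\qquad X_r^+=\operatorname{av}\psi(A_r,S_r).$$

By Lemma 2(a) and (c), $|\hat K^r|\lesssim\lambda_j$ on $\Omega_j$, and $S_r$ is within $C2^{-r}$ of $W\Gamma(t_m)W$. So Lemma 7 in the Appendix applies to every covariance between $S_r$ and $\Sigma$.

The spectra of $g^{t_m}$ and $g^{t_{m-1}}$ lie in $E_m$. Eqs. 5 and 10 and Lemma 7(a) therefore give

$$\big|\sqrt{X_R^+}-\sqrt{G_m}\big|+\big|\sqrt{X_R^-}-\sqrt{G_{m-1}}\big|\lesssim2^{-R}\le\sqrt\delta.\tag{11}$$

It remains to compare $X_R^+$ with $X_R^-$. Put $Q^2=\delta+\max_r(X_r^++X_r^-)$ and $e_r=X_r^+-X_r^-$.

*The coarsest accuracy.* Let $\hat\zeta=(\widehat{g^{t_m}}-\widehat{g^{t_{m-1}}})/\sqrt{t_{m-1}-t_m}$ on $E_m$. Let test $r$ have $A^\circ=g^{t_{m-1}}*Y^r$, $K=K^r$, and $S^\circ=\Sigma$, so that $A_r=A^\circ+\zeta*K^r$.

Assumption 1 of Lemma 3 follows from independence of Brownian increments. Assumption 2 holds because the spectrum of $g^{t_{m-1}}$ lies in $E_{m-1}\subset\Omega_a$. Apply the lemma at $r_0$. Since $\|\xi*K^{r_0}\|\lesssim L\sqrt\delta$, Lemma 7(a) yields

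$$|e_{r_0}|\lesssim L\sqrt\delta\,Q.\tag{12}$$

*Consecutive accuracies.* For $r>r_0$, apply Lemma 3 to tests $r$ and $r-1$ together, and put $h=\xi*K^{r-1}$. By Eq. 5,

$$\|h\|\lesssim2^r\sqrt\delta,\qquad\|\xi*(K^r-K^{r-1})\|\lesssim\sqrt\delta.$$

Take $\beta$ from Lemma 4 with $t=t_m$. By Lemmas 3 and 7(a), the square roots of

$$\operatorname{av}\psi(A_{r-1},S_{r-1}),\qquad\operatorname{av}\psi(A_{r-1}+\beta,S_r),$$

$$\operatorname{av}\psi(A_{r-1}+h,S_{r-1}),\qquad\operatorname{av}\psi(A_{r-1}+h+\beta,S_r)$$

are within $C\sqrt\delta$ of the square roots of $X_{r-1}^+$, $X_r^+$, $X_{r-1}^-$, and $X_r^-$, respectively. The averages themselves are thus within $C\sqrt\delta\,Q$ of these four numbers.

Apply Lemma 7(b) to each row, with increments $(\beta_i,S_r-S_{r-1})$ and $(h_i,0)$. The first increment is small enough when $C_1$ is large. Now use Cauchy–Schwarz over the rows, either with $\psi\le1$ and the bound on $\|\beta\|$, or with the bound on $\max_i|\beta_i|$. The mixed difference of the four averages is at most $C\|h\|\,2^{-r}\min\{1,\sqrt L\,Q\}$. Since $Q\lesssim1$, this gives

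$$|e_r-e_{r-1}|\lesssim\sqrt\delta\min\{1,\sqrt L\,Q\}.$$

Summing at most $R\lesssim L$ terms and adding Eq. 12,

$$|e_r|\lesssim L\sqrt\delta\min\{1,\sqrt L\,Q\}\qquad(r_0\le r\le R).\tag{13}$$

*Bounding $Q$.* Sum Lemma 4 with $t=t_{m-1}$ over the accuracies $r+1,\dots,R$. It writes $g^{t_{m-1}}*(Y^R-Y^r)$ as a matrix with rows of length $\mathcal O(L^{-1/2})$ plus a remainder of norm $\mathcal O(L\sqrt\delta)$. By Lemma 7(a) and (c), $X_r^-\lesssim X_R^-+L^2\delta$.

Put $\kappa=L^{3/2}\sqrt\delta$. Eq. 13 now gives $Q^2\lesssim X_R^-+\kappa^2+\kappa Q$, so $Q\lesssim\sqrt{X_R^-}+\kappa$. Therefore $|e_R|\lesssim\kappa\sqrt{X_R^-}+\kappa^2$, which implies $|\sqrt{X_R^+}-\sqrt{X_R^-}|\lesssim\kappa$. Eq. 13 also gives $|e_R|\lesssim L\sqrt\delta$. Together with Eq. 11, this proves the lemma. □

### Completing the Proof

Suppose that $f$ is $\delta^{-1}$-Lipschitz. Round $M+1$ controls the part of $g$ that is still unrevealed. In that round, apply Eq. 10 to $\hat\gamma=(\hat g-\widehat{g^{t_M}})/\sqrt{t_M}$. Typically $\|g\|_2^2\lesssim d$, so Lemma 2(b) and (c) give

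$$\|(g-g^{t_M})*Y\|^2\lesssim\sum_j\lambda_j^2\|P_{\Omega_j}\gamma\|_2^2+\lambda_{j_*}^2\|g\|_2^2\lesssim1.$$

Here $\|W^{-1}\|_{\rm op}\lesssim\sigma$, so $\|(g-g^{t_M})*U\|\lesssim\sigma$. Also $\Gamma(t_M)\preceq36\sigma^2I$. Thus $\sqrt{G_M}$ is within $C\sigma/\delta=C\delta$ of $\sqrt{\operatorname{av}f(g*U)^2}$. Summing Lemma 5 over $M\lesssim L$ rounds gives

$$\Delta\big(\operatorname{av}f(g*U)^2,\ G_0\big)\lesssim L^2\sqrt\delta,\tag{14}$$

where $G_0=\mathbb Ef(Z)^2$ for $Z\sim\mathcal N(0,(1+\sigma^2)I)$.

For $\theta\in[0,\pi]$, let $\mathcal C_\theta^+$ and $\mathcal C_\theta^-$ be the cones on which $z_1(z_1\cos\theta+z_2\sin\theta)$ is nonpositive and nonnegative, respectively. Define

$$f_\theta^+(z)=\big(1-\operatorname{dist}(z,\mathcal C_\theta^+)/\delta\big)_+,\qquad f_\theta^-(z)=\min\{1,\operatorname{dist}(z,\mathcal C_\theta^-)/\delta\}.$$

For a pair at angle $\theta$, let $F$ be the fraction of all $d$ bits that differ. Then

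$$\operatorname{av}f_\theta^-(g*U)^2\le F\le\operatorname{av}f_\theta^+(g*U)^2.$$

Both functions equal the indicator of $\mathcal C_\theta^+$ outside the $\delta$-neighborhood of two lines. So for both, $G_0=\theta/\pi+\mathcal O(\delta)$.

Apply Eq. 14 to $f_\theta^\pm$ for $\theta$ in a grid of spacing $d^{-2}$. This uses $\mathcal O(d^2L^2)=\mathcal O(d^3)$ typical events. Rounding $\theta$ to the grid changes $f_\theta^\pm(z)$ by at most $|z|d^{-2}/\delta$. On the rows of $g*U$ this is $\mathcal O(\sqrt\delta)$, because they have length $\mathcal O(\sqrt d)$. Hence, with probability at least $1-\eta/2$,

$$\Delta(F,\vartheta_{x,y})\lesssim L^2\sqrt\delta\quad\text{for all pairs}.$$

Finally, condition on $g$ and $D$. The Chernoff bound remains valid for sampling without replacement (Hoeffding 1963, Theorem 4). So, with probability at least $1-\eta/2$ over $J$, Eq. 1 holds with $F$ in place of $\vartheta$. The triangle inequality gives Eqs. 3 and 4. Under Condition 1, each term in Eq. 3 is at most $\epsilon/2$. This proves Theorem 2. □

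## Proof of Theorem 3

If $u,v$ are orthonormal, then $(u+v)/\sqrt2$ and $(u-v)/\sqrt2$ are orthogonal. Apart from ties, which have probability zero below, their convolutions with $g$ differ in sign at $i$ exactly when

$$|(g*v)_i|>|(g*u)_i|.\tag{15}$$

Our datasets contain every coordinatewise sign change of such pairs. Whatever $D$ is, some orthogonal pair in the dataset is then mapped by $D$ to $(u\pm v)/\sqrt2$. We condition on $D$ and $J$.

**Part (a).** Put

$$s=\Big\lfloor\frac{Kd}{\log d\log\log d}\Big\rfloor,\qquad r=\Big\lfloor\log_6\frac d{s+1}\Big\rfloor.$$

For large $d$ we have $r\ge c\log\log d$.

Let $\Lambda$ be a set of $r$ frequencies. We use the usual pigeonhole construction of a Bohr set. Divide the $r$-dimensional torus into $6^r$ equal cubes. One cube contains $(\omega i/d)_{\omega\in\Lambda}$ for at least $s+1$ indices $i$. Subtracting one of these indices from $s$ others gives a set of $s$ nonzero indices on which $\cos(2\pi\omega i/d)\ge1/2$ for all $\omega\in\Lambda$. Its normalized indicator $u_\Lambda$ satisfies

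$$|\hat u_\Lambda(\omega)|\ge\tfrac12\sqrt{s/d}\qquad(\omega\in\Lambda).$$

Let $v$ be the coordinate vector at index $0$, so that $g*v=g$. The dataset consists of all sign changes of $(u_\Lambda\pm v)/\sqrt2$, over all $\Lambda$. For large $d$, its size is at most $2^{s+1}d^r\le n$.

Now choose $\Lambda$ to be the $r$ frequencies in $(0,d/2)$ with the largest $|\hat g(\omega)|$. The variables $|\hat g(\omega)|^2$ in this range are independent standard exponentials. So with probability $1-o(1)$, the selected ones all exceed $\frac12\log d$.

Condition on moduli with this property and on all coefficients outside $\pm\Lambda$. The phases on $\Lambda$ remain independent and uniform. Thus $(g*u_\Lambda)_i$ is a constant plus $r$ independent terms $A_\omega\cos\phi_\omega$, with $\phi_\omega$ uniform and

$$A_\omega\ge A:=\sqrt{s\log d/(2d)},\qquad A^2r\ge cK.$$

Each term lies in any given interval of length $A$ with probability at most $1/2$. By the Kolmogorov–Rogozin inequality (Rogozin 1961), their sum lies in such an interval with probability at most $C/\sqrt r$. For $t=K^{1/6}$, Eq. 15 and Chebyshev's inequality for $g_i$ give

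$$\mathbb E\,d_H\le t^{-2}+\frac{C(1+t/A)}{\sqrt r}+o(1)\le CK^{-1/3}$$

when $d\ge d_0(K)$. Markov's inequality proves (a).

**Part (b).** We use vectors supported on a subgroup, as in lower bounds for restricted isometries (Błasiok et al. 2019). Let $s$ be the largest power of two with $s\le d$ and $s2^s\le n$, and put $N=d/s$.

For $1\le a<s/2$, let $u_a$ have entry $\sqrt{2/s}\cos(2\pi at/s)$ at position $Nt$, for $0\le t<s$, and zeros elsewhere. These vectors are orthonormal. The dataset consists of all sign changes of $(u_a\pm u_{a+1})/\sqrt2$ for odd $a<s/2-1$.

For $i\equiv j\pmod N$, the addition formula for cosines writes $(g*u_a)_i$ as the inner product of a deterministic unit vector with a vector $Z_{a,j}$. The $Z_{a,j}$ are independent standard Gaussian vectors in $\mathbb R^2$. Hence the pair indexed by $a$ has

$$d_H-\tfrac12=\sum_jw_j\big(h_{a,j}-\tfrac12\big).$$

Here $w_j$ is the fraction of $J$ in residue class $j$, and $h_{a,j}$ is the fraction of those bits that differ. For odd $a$ and $w_j>0$, the $h_{a,j}\in[0,1]$ are independent with mean $1/2$.

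In polar coordinates, one computes that each indicator in Eq. 15 has covariance $1/\pi$ with $|Z_{a+1,j}|^2$. The latter has variance $4$, so $\operatorname{Var}h_{a,j}\ge1/(4\pi^2)$.

Split the residue classes into $\nu=\min\{N,\lfloor c'\log s\rfloor\}$ groups of size at most $2N/\nu$. The contribution of a group is centered, and its fourth moment is at most a constant times its squared variance. By Hölder's inequality and the Paley–Zygmund inequality for its positive part, with probability at least $c$ it is at least

$$c\Big(\sum w_j^2\Big)^{1/2}\ge c\sqrt{\nu/(2N)}\sum w_j,$$

where the sums run over the group. For small $c'$, this happens in all groups with probability at least $c^\nu\ge s^{-1/2}$.

There are $s/4-1$ independent pairs. So with probability at least $0.9$, one of them has error at least $c\sqrt{\nu/N}\gtrsim\min\{1,\sqrt{s\log s/d}\}$. Since $s\asymp\min\{d,\log n\}$, this proves (b). □

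## Conclusions

At fixed distortion, a single circulant layer with randomly selected bits matches the bit complexity of unstructured projection on arbitrary data up to $\log n\asymp d/(\log d\log\log d)$, and no further. The two logarithms have separate sources in the lower bound. The largest Fourier coefficients of $g$ have squared size of order $\log d$, and a sparse vector can align with order $\log\log d$ of them at once. The exact dependence of the threshold on $\epsilon$ remains open. Our upper bound uses the random choice of $J$, while the lower bounds hold for every fixed $J$.

## Appendix

**Lemma 6.** *Fix $x,v,w\in\mathbb R^d$ and an integer $s$ with $p\le s\le d$. With probability at least $1-3e^{-s/8}$,*

$$|\langle Dx-H_sv,w\rangle|\lesssim\sqrt s\,\|Dx-v\|_2\,\|w\|_{L^q}.$$

*Proof.* Write $x'=H_sx$, $x''=x-x'$, $E=\|Dx-v\|_2$, and $N=\|H_sw\|_2$. Hölder's inequality gives

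$$N\le\sqrt s\,(d/s)^{1/q}\|w\|_{L^q}\le e\sqrt s\,\|w\|_{L^q}.$$

We first show that $\|x''\|_2\le2E$ except with probability $e^{-s/8}$. We may assume $x''\ne0$. Let $a_i$ be the minimum of $x_i^2$ and the $s$-th largest squared entry of $x$. Then $\sum a_i\ge\|x''\|_2^2$ and $\sum a_i\ge s\max a_i$.

Independently for each $i$, one of the two values of $D_{ii}$ forces $(Dx-v)_i^2\ge a_i$. By Hoeffding's inequality, $E^2\ge\frac14\sum a_i$ except with probability $\exp(-(\sum a_i)^2/(8\sum a_i^2))\le e^{-s/8}$.

On this event, since $H_sv$ is a best $s$-sparse approximation of $v$,

$$\|Dx'-H_sv\|_2\le2\|Dx'-v\|_2\le6E.$$

The vector $Dx'-H_sv$ is $2s$-sparse, so its inner product with $w$ is at most $6\sqrt2EN$ in absolute value. Also $|\langle Dx'',H_sw\rangle|\le2EN$.

Finally, the entries of $w-H_sw$ are at most $N/\sqrt s$ in absolute value. Hoeffding's inequality gives $|\langle Dx'',w-H_sw\rangle|\le\|x''\|_2N$ except with probability $2e^{-s/2}$. Add the three bounds. □

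**Lemma 7.** *Let $\varphi:\mathbb R^2\to[0,1]$ be measurable. Consider $\psi$ on the convex set of points $X=(z,S)$ for which $S$ has eigenvalues in $[1/100,20]$.*

*(a) $\sqrt\psi$ is $C$-Lipschitz.*

*(b) If $X$ and $X+\beta$ lie in this set, $|\beta|\le c$, and $h$ changes only $z$, then*

$$|\psi(X+h+\beta)-\psi(X+h)-\psi(X+\beta)+\psi(X)|\lesssim|\beta||h|\big(\sqrt{\psi(X)}+\sqrt{\psi(X+h)}\big).$$

*(c) If $|z-z'|\lesssim L^{-1/2}$, then $\psi(z',S)\lesssim\psi(z,S)+\delta$.*

*Proof.* Let $\pi_X$ be the density of $\mathcal N(z,S)$. Suppose $X'=(z',S')$ satisfies $|z'-z|\le2$ and $\|S'-S\|_F\le1/400$. Then $S'\preceq\frac54S$.

Every first or second derivative $\partial\pi_{X'}$ with respect to the parameters is $\pi_{X'}$ times a polynomial, with bounded coefficients, in the centered variable. Hence $\int(\partial\pi_{X'})^2/\pi_X\le C$. Cauchy–Schwarz and $\varphi^4\le\varphi^2$ give

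$$|\nabla\psi(X')|+|\nabla^2\psi(X')|\lesssim\sqrt{\psi(X)}.$$

Taking $X'=X$ proves (a). For (b) with $|h|\le1$, integrate the Hessian over the parallelogram spanned by $\beta$ and $h$. For $|h|>1$, bound the two differences in direction $\beta$ separately, using the gradient estimate at $X$ and at $X+h$.

For (c), the ratio $\pi_{(z',S)}/\pi_{(z,S)}$ is bounded within distance $C\sqrt L$ of $z'$. The complement has $\pi_{(z',S)}$-measure at most $\delta$. □
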